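# Higher-order optimality conditions with a single multiplier for strict efficient solutions in set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study strict efficient solutions of order $m>1$ of a constrained set-valued optimization problem, under a constraint qualification and an invexity condition that covers convex and locally preinvex data. For separable image spaces, we characterize these solutions by a single Lagrange multiplier that is strictly positive on a Studniarski-type set. Neither an epiderivative nor stability of the data is needed. If the multipliers span a space of finite dimension $N$, one of them recovers at least the fraction $1/N$ of the growth modulus. If the decision space $X$ is finite-dimensional and the Studniarski set is convex, one of them recovers at least the fraction $1/(2\pi_m(X)^m)$, where $\pi_m(X)$ is the $m$-summing norm of the identity. Both constants are optimal. Finally, for convex problems with finite-dimensional $X$ and solid cones, we determine the image spaces in which the rule always holds. They include all weakly compactly generated spaces and exclude $\ell_\infty$.

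**Keywords** Studniarski derivative · Set-valued optimization problem · Strict efficient solution · Lagrange multiplier · Preinvexity · Summing norm

**Mathematics Subject Classification** 90C46 · 90C29 · 54C60 · 46B26

## 1 Introduction

Growth of order $m$ at a solution of a nonsmooth problem is naturally tested by the derivative of Studniarski [17]. For a set-valued map $F$ and $y_0\in F(x_0)$, it is

$$D^mF(x_0,y_0)(u)=\{v\mid \exists t_k\to0^+,\ \exists (u_k,v_k)\to(u,v),\ y_0+t_k^mv_k\in F(x_0+t_ku_k)\}.$$

Conditions for strict efficiency in terms of this and related derivatives can be found in [1,3,11,13,15,16].

Anh [4] introduced the corresponding epiderivative and obtained two multiplier rules for constrained problems. The necessary one [4, Theorem 4.1] assumes preinvexity or near subconvexlikeness, and gives a multiplier that is *nonnegative* on the epiderivative. The sufficient one [4, Theorem 4.2] assumes finite-dimensional spaces and stability of order $m$, and asks for a multiplier that is *strictly positive* on it in all nonzero directions. Both require the epiderivative to exist, and there is a gap between them.

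The usual way to close such a gap is to maximize over multipliers. This is done in second-order theory [8] and, for nonsmooth cone-constrained vector problems, by Ivanov [14]. Without convexity, a single multiplier need not suffice even for smooth programs; see Anitescu [5]. For convex programs with $C^2$ data, quadratic growth was characterized by Bonnans and Ioffe [7]. In that setting the Hessians of the Lagrangians are positive semidefinite, so multipliers can be averaged. This familiar observation is our starting point.

We work with a real order $m>1$, a constraint qualification, and an invexity condition implied by the preinvexity assumption of [4]. In this setting we prove the following.

- For separable image spaces, a single-multiplier condition is necessary and sufficient for strict efficiency of order $m$ (Theorem 4.2). This contains the sufficient condition of [4] and supplies its converse.
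- We find the optimal loss in the growth modulus caused by using only one multiplier, in terms of either the dimension of the multiplier cone or, for a convex Studniarski set, the geometry of a finite-dimensional decision space (Theorem 4.3). For $m=2$, $n$ variables, a multiplier cone of dimension $N$ and a convex Studniarski set, the optimal factor is $\min\{N,2n\}$.
- For convex problems with finitely many variables and solid cones, we characterize the image spaces in which the rule is valid (Theorem 4.4).

We are not aware of earlier results of the last two kinds. The rule is false for $m=1$, and also under near subconvexlikeness alone (Example 4.1).

Section 2 contains notation and tools. Section 3 establishes the properties of Studniarski sets that we need. Section 4 contains the optimality conditions, examples of sharpness, and a comparison with [4].

## 2 Preliminaries

Let $X\neq\{0\}$, $Y\ne\{0\}$ and $Z$ be real normed spaces, $C\subseteq Y$ a closed pointed convex cone, and $D\subseteq Z$ a closed convex cone. Put $W=Y\times Z$ and $K=C\times D$. We write $B(x,r)$ for a closed ball, $B_{X^*}$ for the dual unit ball, $P^*$ for the positive dual of a cone $P$, and $s_+=\max\{s,0\}$. Unless stated otherwise, $m>1$ is a real number.

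Given $S\subseteq X$, $F:S\to2^Y$ and $G:S\to2^Z$, consider

$$\text{(SOP)}\qquad \operatorname{Min}F(x)\quad\text{s.t.}\quad x\in S,\quad G(x)\cap(-D)\neq\emptyset .$$

Let $A$ be the feasible set. Fix $x_0\in A$, $y_0\in F(x_0)$ and $z_0\in G(x_0)\cap(-D)$, and set

$$H(x)=(F(x)-y_0+C)\times(G(x)+D)\quad(x\in S),\qquad H(x)=\emptyset\quad(x\notin S).$$

Then $0\in H(x_0)$ and $H(x)+K=H(x)$. Moreover, $(y,0)\in H(x)$ if and only if $x\in A$ and $y_0+y\in F(x)+C$.

**Definition 2.1** The *growth modulus* of order $m$ is

$$\alpha=\liminf_{x\to x_0,\ x\in A\setminus\{x_0\}}\frac{\operatorname{dist}(y_0,F(x)+C)}{\|x-x_0\|^m}\in[0,\infty].$$

(i) [11] The point $(x_0,y_0)$ is a *local strict efficient solution of order $m$* if $\alpha>0$ and $y_0\in\operatorname{Min}_CF(x_0)$, i.e., $(F(x_0)-y_0)\cap(-C)=\{0\}$.

(ii) If $\operatorname{int}C\neq\emptyset$, it is a *local weak efficient solution* if $(F(x)-y_0)\cap(-\operatorname{int}C)=\emptyset$ for all $x\in A$ near $x_0$.

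**Definition 2.2** [6] The map $(F,G)$ is *$K$-preinvex* on $S'\subseteq S$ if there is a map $\eta$ such that, for all $x_1,x_2\in S'$ and $\theta\in[0,1]$, we have $x_2+\theta\eta(x_1,x_2)\in S'$ and

$$\theta(F,G)(x_1)+(1-\theta)(F,G)(x_2)\subseteq(F,G)(x_2+\theta\eta(x_1,x_2))+K.$$

We call (SOP) *convex* if this holds with $S'=S$ and $\eta(x_1,x_2)=x_1-x_2$. In that case $\operatorname{gr}H$ is convex.

We use the following constraint qualification.

**(CQ)** There are $L,r>0$ such that, whenever $(y,z)\in H(x)$ and $\|x-x_0\|,\|y\|,\|z\|<r$, there exist $x'$ and $y'$ with

$$(y',0)\in H(x'),\qquad \|x'-x\|\le L\|z\|,\qquad \|y'-y\|\le L\|z\|.$$

It holds, for instance, if $F$ is single-valued and Lipschitz near $x_0$ and $\operatorname{dist}(x,A)\le\kappa\operatorname{dist}(0,G(x)+D)$ for some $\kappa$ and all $x\in S$ near $x_0$. For preinvex data it follows from the Slater condition (Proposition 3.2). Under (CQ), we give $W$ the norm $\|(y,z)\|=\|y\|+L\|z\|$. The dual norm is $\max\{\|c^*\|,\|d^*\|/L\}$.

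Let $\dim X=n<\infty$. By Pietsch's domination theorem [10, Theorem 2.12], the $m$-summing norm $\pi_m(X)$ of the identity is the least constant $\pi$ for which some probability measure $\nu$ on $B_{X^*}$ satisfies

$$\|u\|^m\le\pi^m\int|\langle a,u\rangle|^m\,d\nu(a)\qquad(u\in X).\tag{1}$$

For every norm on $X$, one has $\pi_2(X)=\sqrt n$ [10, Theorem 4.17].

The next lemma combines two classical tools: the characteristic function of a cone (see [12]) and Minkowski's centroid inequality [9]. The latter says that if $b$ is the centroid of a compact convex set $B$ of dimension $k\geq 1$, then $b-(v-b)/k\in B$ for all $v\in B$.

**Lemma 2.1** *Let $P\subseteq\mathbb R^N$, $N\ge1$, be a closed pointed convex cone with nonempty interior. Let $M\subseteq P^*$ be a compact convex set meeting $\operatorname{int}P^*$. Then there is $\bar\lambda\in M$ such that $\mu(v)\le N\bar\lambda(v)$ for all $\mu\in M$ and $v\in P$.*

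*Proof* Put $\varphi(\lambda)=\int_Pe^{-\lambda(v)}dv$. This function is lower semicontinuous on $P^*$ by Fatou's lemma, and it is finite and differentiable on $\operatorname{int}P^*$. It is infinite on the boundary of $P^*$. Indeed, a boundary point $\lambda$ vanishes at some $v_0\in P\setminus\{0\}$, and $P$ contains infinitely many disjoint translates of a ball by multiples of $v_0$.

Hence $\varphi$ attains its minimum over $M$ at some $\bar\lambda\in\operatorname{int}P^*$. Differentiating towards $\mu\in M$ gives

$$\int_P(\mu-\bar\lambda)(v)\,e^{-\bar\lambda(v)}dv\le0 .$$

Let $b$ be the centroid of the compact base $B=\{v\in P\mid\bar\lambda(v)=1\}$. Integration over the slices $tB$, $t>0$, shows that $\int_Pve^{-\bar\lambda(v)}dv$ is a positive multiple of $b$. Thus $\mu(b)\le1$.

If $N=1$, then $B=\{b\}$ and we are done. Otherwise, for $v\in B$, the functional $\mu$ is nonnegative at $b-(v-b)/(N-1)\in B$. This gives $\mu(v)\le N\mu(b)\le N$, and the result follows by homogeneity. □

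## 3 Higher-order Studniarski sets

**Definition 3.1** (i) The *$m$th-order Studniarski set* of the problem is $\Sigma=\operatorname{gr}D^mH(x_0,0)$. We write $\Sigma(u)=D^mH(x_0,0)(u)$.

(ii) Its direction-free version is

$$Q=\{v\in W\mid\exists x_k\to x_0,\ x_k\ne x_0,\ \exists v_k\to v,\ \|x_k-x_0\|^mv_k\in H(x_k)\}.$$

(iii) Let $T$ be the set of $w\in W$ with the following property. For all $(x_k,w_k)\to(x_0,0)$ in $\operatorname{gr}H$ and all $\tau_k\to0^+$, there are $(x_k',w_k')\in\operatorname{gr}H$ with

$$\|x_k'-x_k\|=O(\tau_k),\qquad (w_k'-w_k)/\tau_k\to w .$$

We put $P=\operatorname{cl}T$ and $\Lambda=P^*\cap B_{W^*}$.

The set $T$ contains $K$ and the projection onto $W$ of the Clarke tangent cone to $\operatorname{gr}H$ at $(x_0,0)$. Rescaling $\tau_k$, and applying the definition twice, shows that $T$ is a convex cone. It does not depend on $m$. The set $\Lambda$ is convex and weak* compact, and the Hahn–Banach theorem gives

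$$\operatorname{dist}(v,-P)=\max_{\lambda\in\Lambda}\lambda(v)\qquad(v\in W).\tag{2}$$

The sets $Q$ and $\Sigma$ are closed, by a diagonal argument. The following facts are immediate from the definitions:

- $(0,0)\in\Sigma$, and $(u,v)\in\Sigma$ implies $(su,s^mv)\in\Sigma$ for $s>0$;
- $(u,v)\in\Sigma$ and $u\ne0$ imply $v/\|u\|^m\in Q$;
- if $\dim X<\infty$, then $Q=\bigcup_{\|u\|=1}\Sigma(u)$.

In the next proposition, part (i) is the step that depends on $m>1$. Parts (ii) and (iii) are versions of standard arguments; compare [11,17].

**Proposition 3.1**

(i) *$Q+P\subseteq Q$, and $\Sigma(u)+P\subseteq\Sigma(u)$ for every $u\in X$.*

(ii) *If $\alpha=0$, then $0\in Q$. If $\dim Y<\infty$ and $\alpha<\infty$, then $(y,0)\in Q$ for some $y$ with $\|y\|=\alpha$.*

(iii) *Under (CQ), every $v\in Q$ satisfies $\|v\|\ge\operatorname{dist}(v,-P)\ge\alpha$.*

*Proof* (i) Let $v\in Q$, with sequences $x_k,v_k$ as in the definition, and put $t_k=\|x_k-x_0\|$. For $w\in T$, apply Definition 3.1(iii) with $w_k=t_k^mv_k$ and $\tau_k=t_k^m$. Since $m>1$, we get $\|x_k'-x_k\|=o(t_k)$, while $w_k'/t_k^m\to v+w$. Hence $v+w\in Q$. As $Q$ is closed, $Q+P\subseteq Q$. The same argument with $x_k=x_0+t_ku_k$ applies to $\Sigma(u)$.

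(ii) Choose $x_k\to x_0$, $x_k\ne x_0$, and $(y_k,0)\in H(x_k)$ with $\|y_k\|/\|x_k-x_0\|^m\to\alpha$. In either case, $y_k/\|x_k-x_0\|^m$ has a convergent subsequence.

(iii) Let $v\in Q$, with $x_k$, $t_k$ and $v_k=(y_k,z_k)$ as above. For large $k$, (CQ) yields $(y_k',0)\in H(x_k')$ with

$$\|x_k'-x_k\|\le Lt_k^m\|z_k\|=o(t_k),\qquad \|y_k'\|\le t_k^m(\|y_k\|+L\|z_k\|)=t_k^m\|v_k\|.$$

Thus $x_k'\in A\setminus\{x_0\}$ and $\|x_k'-x_0\|/t_k\to1$, so $\alpha\le\|v\|$. By (i), the same bound holds for $v+w$ whenever $w\in P$. □

**Definition 3.2** The map $H$ is *tangentially invex* at $x_0$ if $H(U)\subseteq P$ for some neighborhood $U$ of $x_0$.

**Proposition 3.2**

(i) *Suppose that $(F,G)$ is $K$-preinvex on $S\cap U$ for one bounded neighborhood $U$ of $x_0$. Then $H$ is tangentially invex at $x_0$. If, in addition, some $\bar x\in S\cap U$ satisfies $F(\bar x)\ne\emptyset$ and $G(\bar x)\cap(-\operatorname{int}D)\ne\emptyset$, then (CQ) holds.*

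(ii) *Suppose that $H$ is tangentially invex at $x_0$, with neighborhood $U$. Then $P=\operatorname{cl}\operatorname{cone}H(U)$, $Q\subseteq P$, and $\Sigma\subseteq X\times P$. The cone $P^*$ consists of the Lagrange multipliers, i.e., the pairs $(c^*,d^*)\in C^*\times D^*$ satisfying*

$$\langle d^*,z_0\rangle=0,\qquad\langle c^*,y-y_0\rangle+\langle d^*,z\rangle\ge0\quad\text{for all }(y,z)\in(F,G)(S\cap U).\tag{3}$$

*Proof* (i) Since $x_2+\eta(x_1,x_2)\in U$, we have $\|\eta(x_1,x_2)\|\le\operatorname{diam}U$ for $x_1,x_2\in S\cap U$. Let $w\in H(x)$ with $x\in U$. In Definition 3.1(iii) take, for large $k$,

$$x_k'=x_k+\tau_k\eta(x,x_k),\qquad w_k'=(1-\tau_k)w_k+\tau_kw .$$

This shows that $w\in T$.

For the second assertion, choose $(\bar y,\bar z)\in H(\bar x)$ and $\rho>0$ with $B(\bar z,\rho)\subseteq-D$, and choose $r>0$ with $B(x_0,r)\subseteq U$. Let $x,y,z$ be as in (CQ). We may assume that $z\neq0$. With $\theta=\|z\|/(\rho+\|z\|)$, we have

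$$\theta\bar z+(1-\theta)z=\theta\,(\bar z+\rho z/\|z\|)\in-D .$$

Therefore $(\theta\bar y+(1-\theta)y,0)\in H(x+\theta\eta(\bar x,x))$. So (CQ) holds with $L=\max\{\operatorname{diam}U,\|\bar y\|+r\}/\rho$.

(ii) Using the constant sequence $(x_0,0)$ in Definition 3.1(iii) gives $T\subseteq\operatorname{cl}\operatorname{cone}H(U)$. Hence $P=\operatorname{cl}\operatorname{cone}H(U)$, and the inclusions for $Q$ and $\Sigma$ follow. A functional is nonnegative on $H(U)$ exactly when it lies in $C^*\times D^*$ and satisfies the inequality in (3). That inequality at $(y_0,z_0)$, together with $z_0\in-D$, gives $\langle d^*,z_0\rangle=0$. □

In particular, $H$ is tangentially invex for every convex problem. The same is true under hypothesis (ii) of [4, Theorem 4.1].

**Example 3.1** Minimize $x_2$ subject to $x_1^2-x_2\le0$ in $\mathbb R^2$, with $x_0=0$ and $m=2$. Then $\Sigma(u)=\emptyset$ if $u_2\ne0$, and

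$$\Sigma(u_1,0)=\{(y,z)\mid y+z\ge u_1^2\}.$$

These half-planes have no least element, so the epiderivative of [4] does not exist. The data are not stable of order $2$ either. Nevertheless, the multiplier $(1,1)$ is strictly positive on $\Sigma(u)$ for all $u\ne0$.

## 4 Applications to optimality conditions

We begin with weak efficient solutions.

**Theorem 4.1** *Suppose that $\operatorname{int}C\ne\emptyset$, (CQ) holds, and $H$ is tangentially invex at $x_0$. The following are equivalent:*

(i) *$(x_0,y_0)$ is a local weak efficient solution of (SOP);*

(ii) *there is $(c^*,d^*)\in P^*$ with $c^*\ne0$;*

(iii) *some $(c^*,d^*)\in W^*$ with $c^*\ne0$ is bounded below on at least one nonempty set $\Sigma(u)$.*

*Proof* Assume (i). Choose $e$ and $\rho>0$ with $B(e,\rho)\subseteq\operatorname{int}C$. We claim that $(-e,0)\notin P$.

Otherwise, some $(y,z)\in T$ satisfies $\|y+e\|+L\|z\|<\rho$. The definition of $T$ gives $x_k\to x_0$, $\tau_k\to0^+$ and $(y_k,z_k)\to(y,z)$ with $\tau_k(y_k,z_k)\in H(x_k)$. By (CQ), there are $x_k'\to x_0$ and $y_k'$ with $(\tau_ky_k',0)\in H(x_k')$ and $\|y_k'-y_k\|\le L\|z_k\|$. Then $y_k'\in-\operatorname{int}C$ for large $k$, contradicting (i). Separating $(-e,0)$ from $P$ now gives (ii).

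Assume (ii). If $x\in A\cap U$ and $y\in F(x)$, then $(y-y_0,0)\in P$, so $\langle c^*,y-y_0\rangle\ge0$. Since $c^*\in C^*\setminus\{0\}$, (i) follows.

Finally, (ii) implies (iii) because $0\in\Sigma(0)\subseteq P$. Conversely, (iii) implies (ii) because $\Sigma(u)+P\subseteq\Sigma(u)$. □

For strict efficient solutions, consider the following condition on $\lambda=(c^*,d^*)$:

$$\langle c^*,y\rangle+\langle d^*,z\rangle>0\qquad\text{for all }(y,z)\in Q.\tag{4}$$

When $\dim X<\infty$, it says precisely that $\lambda$ is strictly positive on $\Sigma(u)$ for every $u\neq0$.

**Theorem 4.2** *Let $m>1$ and $y_0\in\operatorname{Min}_CF(x_0)$.*

(i) *If some $\lambda\in W^*$ satisfies (4), then $(x_0,y_0)$ is a local strict efficient solution of order $m$ of (SOP).*

(ii) *Suppose that $Y$ and $Z$ are separable, (CQ) holds, and $H$ is tangentially invex at $x_0$. Then $(x_0,y_0)$ is a local strict efficient solution of order $m$ if and only if some $(c^*,d^*)\in C^*\times D^*$ satisfies (3) and (4). If $\operatorname{int}C\ne\emptyset$, one can take $c^*\ne0$.*

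*Proof* (i) Condition (4) gives $0\notin Q$, so $\alpha>0$ by Proposition 3.1(ii).

(ii) Only necessity remains. Since $W$ is separable, $\Lambda$ is weak* compact and metrizable. Take a weak* dense sequence $(\lambda_j)_{j\ge1}$ in $\Lambda$ and put $\lambda=\sum_j2^{-j}\lambda_j\in\Lambda$.

Let $v\in Q$. Since $Q\subseteq P$, all the numbers $\lambda_j(v)$ are nonnegative. By (2) and Proposition 3.1(iii), their supremum is at least $\alpha>0$. Hence $\lambda(v)>0$. Condition (3) follows from Proposition 3.2(ii).

If $\operatorname{int}C\ne\emptyset$, the solution is also locally weak efficient. Adding to $\lambda$ a suitable positive multiple of the multiplier from Theorem 4.1 makes $c^*\ne0$ and preserves (3) and (4). □

**Remark 4.1** We compare Theorem 4.2 with [4]. Suppose that the epiderivative $E=ED^m(F,G)(x_0,(y_0,z_0))$ of that paper exists. By definition, its epigraph is the graph of $D^m((F,G)+K)(x_0,(y_0,z_0))$. Since $-z_0\in D$, this graph is contained in $\Sigma$.

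(a) It follows that (4) implies $\lambda(E(u))>0$ for all nonzero $u\in\operatorname{dom}E$. So, for strict solutions under the assumptions of Theorem 4.2(ii), the weak inequality of [4, Theorem 4.1] becomes the strict inequality required in [4, Theorem 4.2].

(b) Conversely, the hypotheses of [4, Theorem 4.2] imply (4). These hypotheses include finite-dimensional spaces, the stability condition

$$(F,G)(x)\subseteq B((y_0,z_0),\kappa\|x-x_0\|^m)\quad\text{for }x\ne x_0\text{ near }x_0,$$

and a multiplier $\lambda\in K^*$ with $\langle d^*,z_0\rangle=0$ and $\lambda(E(u))>0$ for $u\ne0$. Let $v\in\Sigma(u)$ with $u\ne0$. Write $t_k^mv_k\in(y_k-y_0,z_k)+K$, where $(y_k,z_k)\in(F,G)(x_0+t_ku_k)$. By stability, a subsequence of $(y_k-y_0,z_k-z_0)/t_k^m$ converges to some $v'\in E(u)+K$. Hence $\lambda(v)\ge\lambda(v')>0$.

Thus, for $m>1$, Theorem 4.2(i) contains [4, Theorem 4.2].

**Example 4.1** The necessity assertion fails in each of the following cases, where $X=\mathbb R$, $x_0=0$ and $y_0=0$.

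(i) *Order one.* Let $C=\mathbb R^2_+$, $F(x)=\{(x,-x)\}$ and $m=1$, without constraints. The problem is convex and $\alpha>0$, but $Q$ contains both $(1,-1)$ and $(-1,1)$.

(ii) *Near subconvexlikeness.* The same happens for $F(x)=\{(x^3,-x^3)\}$ and $m=3$. Here $\operatorname{cl}\operatorname{cone}(F(U)+C)$ is a half-plane for every neighborhood $U$ of $0$. So hypothesis (i) of [4, Theorem 4.1] cannot replace tangential invexity.

(iii) *No constraint qualification.* For the convex problem of minimizing $0$ subject to $x^4\le0$, with $m=2$, we have $\alpha=\infty$ but $0\in Q$.

We now ask how much of the modulus one normalized multiplier can recover. For $\lambda\in\Lambda$, put

$$\beta(\lambda)=\inf_{v\in Q}\lambda(v),\qquad N=\dim\operatorname{span}P^*\le\dim Y+\dim Z .$$

The spaces $Y$ and $Z$ need not be separable in the next theorem.

**Theorem 4.3** *Let $m>1$. Suppose that (CQ) holds, $H$ is tangentially invex at $x_0$, and $0<\alpha<\infty$.*

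(i) *If $1\le N<\infty$, there is $\bar\lambda\in\Lambda$, which can be chosen independently of $m$, such that*

$$\beta(\bar\lambda)\ge\frac{\alpha}{N}.$$

(ii) *If $\dim X<\infty$ and $\Sigma$ is convex, there is $\lambda\in\Lambda$ such that*

$$\beta(\lambda)\ge\frac{\alpha}{2\pi_m(X)^m}.$$

*For $m=2$, the right-hand side equals $\alpha/(2\dim X)$.*

(iii) *If $\dim Y<\infty$, then $\beta(\lambda)\le\alpha$ for every $\lambda\in\Lambda$.*

*Proof* (i) The subspace $P\cap(-P)$ is the annihilator of $P^*$, so it has codimension $N$. The image $P'$ of $P$ in $W/(P\cap(-P))$ is a closed pointed convex cone. Let $V=\operatorname{span}P'$, so that $\dim V\le N$.

If $V=\{0\}$, then $P=-P$. Since $Q\subseteq P$, Proposition 3.1(iii) forces $Q=\emptyset$, and any $\bar\lambda$ will do.

Otherwise, $\Lambda$ induces a compact convex subset $M$ of the dual cone $(P')^*\subseteq V^*$. Every element of $(P')^*$ extends linearly to the quotient and so comes from an element of $P^*$. After scaling, we see that $M$ meets $\operatorname{int}(P')^*$. Lemma 2.1 gives $\bar\lambda\in\Lambda$ with $\mu\le N\bar\lambda$ on $P$ for all $\mu\in\Lambda$. This choice involves only $P$ and $\Lambda$. For $v\in Q\subseteq P$, (2) and Proposition 3.1(iii) give

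$$\alpha\le\max_{\mu\in\Lambda}\mu(v)\le N\bar\lambda(v).$$

(ii) By Proposition 3.1(iii), $\|v\|\ge\alpha\|u\|^m$ for all $(u,v)\in\Sigma$. We first show that for each $a\in B_{X^*}$ there is $\lambda_a\in\Lambda$ with

$$\lambda_a(v)\ge\alpha\langle a,u\rangle_+^m\qquad\text{for all }(u,v)\in\Sigma.\tag{5}$$

Consider the convex set

$$\Sigma_a=\{v\mid (u,v)\in\Sigma\text{ for some }u\text{ with }\langle a,u\rangle\ge1\}.$$

If it is empty, homogeneity gives $\langle a,u\rangle\le0$ on $\Sigma$, and we take $\lambda_a=0$. Otherwise its distance from the origin is at least $\alpha$. So some $\lambda_a\in B_{W^*}$ satisfies $\lambda_a\ge\alpha$ on $\Sigma_a$. By homogeneity, (5) holds whenever $\langle a,u\rangle>0$.

To treat the remaining pairs, fix $(u_1,v_1)\in\Sigma$ with $\langle a,u_1\rangle\geq1$. Let $(u,v)\in\Sigma$ and $t>0$. For large $s$, convexity gives

$$ts^{-m}(su,s^mv)+(1-ts^{-m})(u_1,v_1)\in\Sigma .$$

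Since $m>1$, these points tend to $(u_1,v_1+tv)$ as $s\to\infty$. As $\Sigma$ is closed, $\lambda_a(v_1+tv)\ge\alpha$ for every $t>0$, whence $\lambda_a(v)\ge0$. This proves (5). Since $\{0\}\times P\subseteq\Sigma$, we also have $\lambda_a\in\Lambda$.

Now take $\nu$ satisfying (1) with $\pi=\pi_m(X)$, and let $\varepsilon>0$. The function $|\langle a,u\rangle|^m$ is uniformly continuous on the product of the two compact unit balls. Hence there are finitely many $a_j\in B_{X^*}$ and weights $\theta_j\ge0$, with $\sum_j\theta_j=1$, such that

$$\sum_j\theta_j|\langle a_j,u\rangle|^m\ge\pi_m(X)^{-m}-\varepsilon\qquad(\|u\|=1).$$

By (5), the multiplier $\lambda^\varepsilon=\frac12\sum_j\theta_j(\lambda_{a_j}+\lambda_{-a_j})\in\Lambda$ satisfies

$$\lambda^\varepsilon(v)\ge\tfrac\alpha2\big(\pi_m(X)^{-m}-\varepsilon\big)\qquad\text{for all }v\in Q=\bigcup_{\|u\|=1}\Sigma(u).$$

A weak* cluster point of $\lambda^\varepsilon$ as $\varepsilon\to0$ is the required multiplier.

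(iii) This follows from Proposition 3.1(ii) and $\|\lambda\|\le1$. □

For a convex problem, $\Sigma$ is convex whenever the convex sets $\{(u,v)\mid t^mv\in H(x_0+tu)\}$ converge in the Painlevé–Kuratowski sense as $t\to0^+$.

The constants in Theorem 4.3 cannot be improved.

**Example 4.2** In all three cases below, $Z=\{0\}$, $S=X$, $x_0=0$ and $y_0=0$. The space $Y$ carries the supremum norm, $C$ is its positive cone, and $F=\{f\}$, where $f$ has nonnegative convex components and $f(0)=0$. Thus (CQ) holds, $P=C$, and $\Lambda$ consists of the positive functionals of norm at most one. In each case $\alpha=1$.

(i) *The constant $1/N$ is optimal for every $m>1$, even for $X=\mathbb R$.* Let $Y=\mathbb R^N$ and $0<\delta<1$. Choose smooth functions $\psi_1,\dots,\psi_N:\mathbb R\to[\delta,1]$ with a common period, and points $s_1,\dots,s_N$, such that

$$\max_j\psi_j\equiv1,\qquad\psi_j(s_j)=1,\qquad\psi_i(s_j)=\delta\quad(i\ne j).$$

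Put $f_j(x)=|x|^m\psi_j(\varepsilon\log|x|)$ for $x\ne0$. For $x>0$,

$$f_j''(x)=x^{m-2}\big[m(m-1)\psi_j+(2m-1)\varepsilon\psi_j'+\varepsilon^2\psi_j''\big],$$

which is positive for small $\varepsilon>0$. As $f_j$ is even and $C^1$, it is convex. By periodicity, $(\psi_i(s_j))_{i=1}^N\in Q$ for every $j$. Each $\lambda\in\Lambda$ has a coordinate at most $1/N$, so $\beta(\lambda)\le1/N+\delta$.

Since $\pi_m(\mathbb R)=1$, this example also shows that the convexity of $\Sigma$ cannot be dropped from Theorem 4.3(ii).

(ii) *The constant $1/(2\pi_m(X)^m)$ is optimal for every finite-dimensional $X$ and every $m>1$.* Let $Y$ be the space of continuous functions on $B_{X^*}$, and let $f(x)(a)=\langle a,x\rangle_+^m$. Then $\Sigma=\operatorname{epi}f$ is convex. Each $\lambda\in\Lambda$ is a positive measure of mass at most one. By the minimality of $\pi_m(X)$ in (1), some unit vector $u$ satisfies

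$$2\beta(\lambda)\le\lambda(f(u))+\lambda(f(-u))=\int|\langle a,u\rangle|^m\,d\lambda(a)\le\pi_m(X)^{-m}.$$

(iii) *For $m=2$ and convex $\Sigma$, the combined constant $1/\min\{N,2n\}$ is optimal for every $N$ and $n$.* Let $X=\ell_\infty^n$, $Y=\mathbb R^N$ and $q=\min\{N,2n\}$. Partition the $2n$ signed coordinate functionals into nonempty groups $I_1,\dots,I_q$. Put $f_j(x)=\max_{a\in I_j}\langle a,x\rangle_+^2$ for $j\le q$, and $f_j=0$ for $j>q$. Again $\Sigma=\operatorname{epi}f$ is convex. The first $q$ coordinate vectors of $\mathbb R^N$ belong to $Q$, so $\beta(\lambda)\le1/q$ for all $\lambda\in\Lambda$.

Finally, we examine the role of separability in Theorem 4.2.

**Definition 4.1** A normed space $W$ has *property* (R) if the following holds. For every bounded sequence $(\mu_k)$ in $W^*$ such that $\mu_k(e)=1$ for some $e\in W$ and all $k$, there is $\lambda\in W^*$ such that

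$$\liminf_k\mu_k(w)\ge0\ \text{ and }\ \limsup_k\mu_k(w)>0\quad\Longrightarrow\quad\lambda(w)>0 .\tag{6}$$

**Theorem 4.4** *Let $m>1$ and let $W\ne\{0\}$ be a normed space. The following are equivalent:*

(i) *$W$ has property* (R);

(ii) *for every convex problem (SOP) with $\dim X<\infty$, $Y\times Z$ isomorphic to $W$ and $\operatorname{int}K\ne\emptyset$, every local strict efficient solution of order $m$ at which (CQ) holds admits a multiplier satisfying (3) and (4).*

*Every weakly compactly generated Banach space, in particular every reflexive one, has property* (R). *The space $\ell_\infty$ does not.*

*Proof* (i)⇒(ii). Property (R) is invariant under isomorphisms, so we identify $Y\times Z$ with $W$. We may assume that $x_0=0$ and $Q\ne\emptyset$, since $\lambda=0$ works when $Q=\emptyset$. By Proposition 3.1(iii), $0\notin Q$. Hence there are $c,\delta>0$ such that

$$\|w\|\ge c\|x\|^m\qquad\text{whenever }w\in H(x),\ \|x\|\le\delta .$$

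Covering each dyadic shell by finitely many balls, we obtain a sequence $\xi_j\to0$, with $0<t_j:=\|\xi_j\|\le\delta/2$, such that the balls $B(\xi_j,t_j/4)$ cover a punctured neighborhood of $0$. Let $J$ be the set of indices $j$ for which there are

$$x_j\in B(\xi_j,t_j/4),\qquad w_j\in H(x_j),\qquad\|w_j\|\le t_j^{(m+1)/2}.$$

For $j\in J$, the set $E_j=H(B(\xi_j,t_j/2))$ is nonempty and convex, and its distance from $0$ is at least $c(t_j/2)^m$. Choose $\lambda_j$ of norm one with

$$\lambda_j\ge c(t_j/2)^m\quad\text{on }E_j.\tag{7}$$

Since $E_j+K=E_j$, we have $\lambda_j\in K^*$. If $B(e,\rho)\subseteq K$ with $\rho>0$, it follows that $\rho\le\lambda_j(e)\le\|e\|$.

Let $v\in Q$, with defining sequences $x^k\to0$ and $v^k\to v$. For large $k$, choose $j(k)$ with $x^k\in B(\xi_{j(k)},t_{j(k)}/4)$. Then $3/4\le\|x^k\|/t_{j(k)}\le5/4$, so $j(k)\to\infty$. Since $m>(m+1)/2$, we have $j(k)\in J$ for large $k$. By (7), $\lambda_{j(k)}(v^k)\ge c(2/5)^m$. Thus $J$ is infinite and

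$$\limsup_{j\in J}\lambda_j(v)>0\qquad(v\in Q).\tag{8}$$

Next, let $w\in H(x)$ for some $x$, and put $\theta_j=t_j/(4(\|x\|+\delta))$. For $j\in J$, the point $(1-\theta_j)x_j+\theta_jx$ lies in $B(\xi_j,t_j/2)$. Hence $(1-\theta_j)w_j+\theta_jw\in E_j$, and (7) gives

$$\lambda_j(w)\ge-\|w_j\|/\theta_j\ge-4(\|x\|+\delta)\,t_j^{(m-1)/2}\to0 .$$

Since $P=\operatorname{cl}\operatorname{cone}H(U)$ and the $\lambda_j$ are bounded, we conclude that

$$\liminf_{j\in J}\lambda_j(w)\ge0\qquad(w\in P).\tag{9}$$

Apply (R) to the sequence $\lambda_j/\lambda_j(e)$, $j\in J$, to obtain $\lambda$. By (9), $\lambda(w+\varepsilon e)>0$ for all $w\in P$ and $\varepsilon>0$, so $\lambda\in P^*$. By (8), (9) and $Q\subseteq P$, it satisfies (4).

(ii)⇒(i). Let $(\mu_k)_{k\ge1}$ and $e$ be as in Definition 4.1. Take $X=S=\mathbb R$, $Y=W$, $Z=\{0\}$, and

$$C=\Big\{w\ \Big|\ \inf_k\mu_k(w)\ge\frac{\|w\|}{2\|e\|}\Big\}.$$

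This is a closed pointed convex cone with $e\in\operatorname{int}C$. Let $\kappa(s)=k$ for $s\in(1/(k+1)!,\,1/k!]$, and define

$$F(x)=\{w\mid\mu_{\kappa(s)}(w)\ge ms^{m-1}|x|-(m-1)s^m\ \text{ for all }s\in(0,1]\}.$$

The graph of $F$ is convex, $F(x)+C=F(x)$, and $0\in F(0)$. Condition (CQ) is trivial.

Letting $s\to0$ shows that $\liminf_k\mu_k(w)\ge0$ for $w\in F(0)$, and so $F(0)\cap(-C)=\{0\}$. Taking $s=|x|$ shows that $\|w\|\sup_k\|\mu_k\|\ge|x|^m$ for $w\in F(x)$ and $0<|x|\le1$. Hence $(0,0)$ is a local strict efficient solution of order $m$. By (ii), some $\lambda$ is strictly positive on $Q$.

It remains to show that every $w$ satisfying the premise of (6) has a positive multiple in $Q$. After scaling, we may assume that $\mu_k(w)\ge1$ for infinitely many $k$. For these $k$, put $t_k=1/(k!\sqrt k)$, and fix $\varepsilon>0$. The inclusion $t_k^m(w+\varepsilon e)\in F(t_k)$ means that

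$$\mu_{\kappa(s)}(w)+\varepsilon\ge g(s/t_k)\quad\text{for all }s\in(0,1],\qquad g(\sigma):=m\sigma^{m-1}-(m-1)\sigma^m.\tag{10}$$

Here $g\le1$, $g(0^+)=0$, and $g(\sigma)\to-\infty$ as $\sigma\to\infty$. There are three cases.

- If $\kappa(s)=k$, then (10) holds because $\mu_k(w)\ge1$.
- If $\kappa(s)<k$, then $s/t_k>\sqrt k$. For large $k$, (10) holds for all such $s$, because $(\mu_j(w))_j$ is bounded.
- If $\kappa(s)>k$, then $s/t_k\le\sqrt k/(k+1)$. For large $k$ and all such $s$, we have $g(s/t_k)\le\varepsilon/2$ and $\mu_{\kappa(s)}(w)\ge-\varepsilon/2$, so (10) holds.

Thus $w+\varepsilon e\in Q$. Since $Q$ is closed, $w\in Q$. This proves (R).

Now let $W$ be weakly compactly generated. By the Amir–Lindenstrauss theorem [2], its dual ball with the weak* topology is homeomorphic to a weakly compact subset of a Banach space. Separable subsets of such a set have metrizable closures. So the set of weak* cluster points of $(\mu_k)$ is compact and metrizable. Let $(\nu_j)_{j\ge1}$ be dense in it. If $w$ satisfies the premise of (6), then all $\nu_j(w)$ are nonnegative and at least one is positive. Hence $\lambda=\sum_j2^{-j}\nu_j$ satisfies (6).

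Finally, in $\ell_\infty$ let $\mu_k$ be the coordinate functionals and $e=(1,1,\dots)$. Suppose that $\lambda$ satisfies (6). Take an uncountable family of infinite subsets of $\mathbb N$ with pairwise finite intersections. Then $\lambda(1_I)>0$ for each member $I$. For distinct members $I_1,\dots,I_p$, applying (6) to $2e-\sum_i1_{I_i}$ gives

$$\sum_{i=1}^p\lambda(1_{I_i})<2\lambda(e).$$

So an uncountable family of positive numbers has bounded finite sums, which is impossible. □
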